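\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D_n}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Span}{span}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Greedy thresholds and optimal rates in orthogonal greedy learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orthogonal greedy learning (OGL) builds a regression estimator by adding atoms of a dictionary one at a time and refitting by least squares. Xu, Lin, Zeng and Xu proposed to accept any atom whose correlation with the residual passes a threshold, and stated the learning rate $m^{-1/2}(\log m)^2$ for $m$ samples. We show that this statement fails, and we determine what thresholds can achieve. With $L$ successive thresholds the worst-case rate is $m^{-(2^L-1)/(2^{L+1}-1)}$ up to a logarithmic factor, so one threshold gives only $m^{-1/3}$. If the threshold is halved whenever no atom passes it, the scheme attains the minimax rate up to an absolute constant, whichever passing atoms are selected. The resulting oracle inequality has leading constant one, holds with exponential confidence for every bounded dictionary and every input distribution, and adapts to the unknown $\ell^1$ norm of the target.
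\end{abstract}
\end{frontmatter}

\section{Introduction}

In dictionary-based regression one is given $m$ input-output samples and $n$ functions, called atoms, and looks for a combination of atoms that predicts well. Searching all subsets of the dictionary is too expensive. Orthogonal greedy learning (OGL) instead grows a single subset. It adds the atom most correlated with the current residual and projects the data onto the span of the atoms chosen so far.

Finding the most correlated atom takes a pass over the whole dictionary. Building on a thresholded approximation algorithm of Temlyakov \cite{Tem}, Xu, Lin, Zeng and Xu \cite{XLZX} proposed to accept any \emph{active} atom, meaning one whose correlation passes a threshold $\delta$. The search can then end at the first active atom, and the threshold also decides when to stop. This paper studies the statistical price of that freedom and shows how to remove it.

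\subsection{Known learning rates}

Suppose that the outputs are bounded by $M$ and that the regression function $f_\rho$ is close to a combination $h$ of atoms with $\ell^1$ norm at most $\cB$. For $n$ polynomial in $m$, Barron et al.\ \cite[Theorem 3.1]{BCDD} bounded the expected squared error of complexity-regularized OGL by
\begin{equation}\label{bcdd}
2\|f_\rho-h\|_\rho^2+\frac{8\cB^2}{k}+C\,\frac{k\log m}{m}\qquad\text{for every }k,
\end{equation}
with $C$ depending on $M$ and on the growth of $n$. This gives the rate $(\log m/m)^{1/2}$. The main theorem of \cite{XLZX}, repeated in \cite{XLZLX}, states that the thresholded scheme, $\delta$-TOGL, has rate $m^{-1/2}(\log m)^2$. Faster greedy approximation is possible when the convex hull of the dictionary has small entropy \cite{SX,LS}. We make no such assumption.

The benchmark for general dictionaries comes from convex aggregation, whose optimal rate was found by Tsybakov \cite{Tsy}. Lecu\'e \cite{Lec} proved that least squares over the convex hull attains it with leading constant one and exponential confidence. Applied to an $\ell^1$ ball, that method needs the radius $\cB$, and its bound scales as $\max(\cB,M)^2$. Wang et al.\ \cite{WPGY} obtained the optimal dependence on an unknown radius by combining estimators over exponentially many subsets. For one fixed linear space, Mourtada et al.\ \cite{MVZ} removed the logarithm from the expected error of truncated least squares. Their theorem does not cover a space selected from the data.

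\subsection{Motivations for several thresholds}

A single threshold has two jobs that conflict. It must be small, since the squared bias left at termination can be of order $\delta$. But a small threshold may admit $\delta^{-2}$ weak atoms where one strong atom would do, at a variance cost of $(m\delta^2)^{-1}$. These terms balance at $m^{-1/3}$. Lowering the threshold in stages removes most of the signal before weak atoms become eligible, and so limits how many of them can enter.

\subsection{Our contributions}

$\bullet$ We find the exact exponent of the worst-case learning rate with $L$ thresholds. It is $1/3,\,3/7,\,7/15,\dots$ for $L=1,2,3,\dots$ (Theorems \ref{upper} and \ref{lower}). The case $L=1$ disproves Theorems 3.1 and 4.1 of \cite{XLZX}, and Proposition \ref{original} gives a valid bound for the original algorithm.

$\bullet$ Our main result, Theorem \ref{main}, shows that halving the threshold gives more than was claimed in \cite{XLZX}. For arbitrary choices of active atoms, the excess risk over $h$ is of order
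\[
\frac{M^2n}{m}\quad\text{if }nM\le\cB\sqrt m,\qquad
\cB M\sqrt{\frac1m\log\frac{enM}{\cB\sqrt m}}\quad\text{otherwise}.
\]
This is the minimax order (Proposition \ref{minimax}), and the algorithm does not use $\cB$. Compared with \eqref{bcdd}, the leading constant $2$ becomes $1$, the logarithm becomes the optimal one, and the bound also holds with exponential confidence. To our knowledge the result is new even when the most correlated atom is always selected.

\subsection{Organization}

Section 2 fixes notation. Section 3 treats a given number of thresholds, and Section 4 treats the halving scheme. Section 5 contains the proofs, and Section 6 closes with two remarks.

\section{Preliminaries}

\subsection{Statistical learning theory}

The sample ${\bf z}=(x_i,y_i)_{i=1}^m$ consists of independent draws from a distribution $\rho$ on $X\times[-M,M]$ with marginal $\rho_X$. The risk and the empirical risk of $f$ are
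\[
\cE(f)=\int(y-f(x))^2\,d\rho,\qquad \cE_{\bf z}(f)=\|y-f\|_m^2,
\]
where $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ refer to the empirical measure. The regression function $f_\rho(x)=\E[y\mid x]$ satisfies $\cE(f)-\cE(f_\rho)=\|f-f_\rho\|_\rho^2$, with the norm of $L^2(\rho_X)$. Truncation to $[-M,M]$ is denoted by $\pi_M$. In our bounds, $C$ denotes an absolute constant that may change from line to line.

\subsection{Greedy learning}

The dictionary $\cD$ consists of $n$ fixed measurable functions bounded by $1$. For $h\in\Span\cD$, let $\|h\|_1$ be the least value of $\sum|c_g|$ over representations $h=\sum_{g\in\cD}c_gg$. As in \cite{XLZX}, we say that $f_\rho\in\mathcal L_1^r$ with constant $\cB$ if some $h\in\Span\cD$ satisfies
\begin{equation}\label{prior}
\|h\|_1\le\cB,\qquad\|f_\rho-h\|_\infty\le\cB n^{-r}.
\end{equation}

All schemes below start from $f=0$. After each selection, $f$ is replaced by the empirical orthogonal projection of $y$ onto the span of the selected atoms. A selected atom is never orthogonal to the residual. Hence the selected atoms are linearly independent on the sample, $f$ is uniquely defined, and there are at most $\min(m,n)$ selections.

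The $\delta$-TOGL of \cite{XLZX} selects any atom with
\begin{equation}\label{relative}
|\langle y-f,g\rangle_m|\ge\delta\|y-f\|_m .
\end{equation}
It stops when no correlation exceeds the right side, or when $\|y-f\|_m\le\delta\|y\|_m$. Under \eqref{prior} and for $0<\delta\le1/2$, Theorem 4.1 of \cite{XLZX} asserts that with confidence $1-t$ the truncated output has excess risk at most a constant times
\begin{equation}\label{claim}
\cB^2\Big(\frac{\log m\,\log(1/\delta)\log(2/t)}{m\delta^2}+\delta^2+n^{-2r}\Big).
\end{equation}

Our bounds use the following quantities, in which $\kappa=10^7$ and $0<t<1$:
\[
V(\tau)=\frac{\kappa M^2n}{m}\exp\Big(-\frac{m\tau^2}{\kappa M^2}\Big),\qquad
\cR(h,t)=\frac{C(M+\|h\|_\infty)^2}{m}\log\frac2t .
\]

\section{Several greedy thresholds in OGL}

We measure correlations on a fixed scale, without dividing by the norm of the residual, and let the threshold decrease.

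\medskip
\noindent\textbf{Algorithm 1 (OGL with $L$ thresholds).}

\emph{Step 1 (Initialization).} Take $\delta_0\ge\delta_1\ge\dots\ge\delta_L>0$ with $\delta_0\ge M$. Put $f=f^0=0$ and $k_0=0$.

\emph{Step 2 (Stages).} For $l=1,\dots,L$, call $g$ active if $|\langle y-f,g\rangle_m|>\delta_l$. While an active atom exists, select any one and update $f$ by projection. When none is left, record the current estimator $f^l$ and its number of atoms $k_l$.

\emph{Output.} Return $f^L$.
\medskip

The value $\delta_0$ serves only the analysis, since no atom is active at that level. The effect of the schedule is captured by
\[
Q=\sum_{l=1}^L\frac{\delta_{l-1}}{\delta_l^2}.
\]

\begin{theorem}\label{upper}
Let $h\in\Span\cD$. With probability at least $1-t$,
\begin{equation}\label{general}
\cE(\pi_Mf^L)-\cE(h)+\tfrac13k_L\tau^2\le\|h\|_1(2\delta_L+Q\tau^2)+V(\tau)+\cR(h,t)
\end{equation}
holds simultaneously for all schedules, all choices of active atoms and all $0\le\tau\le\delta_L$.
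\end{theorem}

To optimize this for a given $L\ge1$, put
\[
\gamma_L=\frac{2^L-1}{2^{L+1}-1},\qquad\tau_*=M\sqrt{\frac{\kappa\log(en)}m},
\]
and suppose that $\tau_*\le M$. Take $\delta_l=MT^{-(1-2^{-l})}$ with $T=(M/\tau_*)^{2(1-\gamma_L)}$. Grids of this shape are familiar from batched bandits \cite{PRCS}. Then $Q=LT/M$, $\delta_L=M(\tau_*/M)^{2\gamma_L}\ge\tau_*$, $Q\tau_*^2=L\delta_L$ and $V(\tau_*)\le\kappa M^2/m$. Thus \eqref{general} gives
\begin{equation}\label{Lrate}
\cE(\pi_Mf^L)-\cE(h)\le(L+2)M\|h\|_1\Big(\frac{\kappa\log(en)}m\Big)^{\gamma_L}+\cR(h,t).
\end{equation}

The next theorem shows that the exponent cannot be improved. It concerns the rule that takes the first active atom of the dictionary, which is the fast implementation suggested in \cite{XLZX,XLZLX}.

\begin{theorem}\label{lower}
Fix $L\ge1$. There is $c_L>0$ such that, for all large $m$, there exist a finite set $X$, an ordered dictionary with $m^{1-\gamma_L}/4\le n\le m$, and a distribution with $M=1$, $f_\rho\in\Span\cD$ and $\|f_\rho\|_1\le L+1$, having the following property. With probability tending to one as $m\to\infty$, for all $\delta_1\ge\dots\ge\delta_L>0$, every iterate $f$ of Algorithm 1 with the first-active-atom rule satisfies
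\[
\cE(\pi_1f)-\cE(f_\rho)\ge c_L\,m^{-\gamma_L}.
\]
The same holds if active atoms are defined by \eqref{relative}.
\end{theorem}

So it does not help to tune the thresholds and the number of iterations, even with full knowledge of the sample and of $\rho$. For $L=1$, $r=1$, $t=1/2$ and $\delta=m^{-1/4}$, the expression \eqref{claim} is $O(m^{-1/2}(\log m)^2)$, while the error is at least $c_1m^{-1/3}$. This contradicts Theorems 3.1 and 4.1 of \cite{XLZX}.

The gap in their proof lies in the use of their Lemma 6.2. That lemma bounds $\cE_{\bf z}(f)$ by $2\cE_{\bf z}(h)+O(\delta^2)$, and it is then applied as a bound $O(\delta^2)$ on $\cE_{\bf z}(f)-\cE_{\bf z}(h)$. With noise, the extra copy of $\cE_{\bf z}(h)$ is not small. A valid bound has $\delta$ in place of $\delta^2$.

\begin{proposition}\label{original}
Let $0<\delta\le1/2$ and $h\in\Span\cD$. With probability at least $1-t$, every output $f$ of $\delta$-TOGL satisfies
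\[
\cE(\pi_Mf)-\cE(h)\le2M\|h\|_1\delta+CM^2\,\frac{\log(en)\log(1/\delta)}{m\delta^2}+\cR(h,t).
\]
\end{proposition}

For dictionaries of polynomial size, the worst-case rate of $\delta$-TOGL is therefore $m^{-1/3}$ up to a logarithmic factor.

\section{Halving-threshold orthogonal greedy learning}

Given $\delta>0$, let $L\ge0$ be the least integer with $2^L\delta\ge M$, and run Algorithm 1 with $\delta_l=2^{L-l}\delta$. Write $f_{\bf z}^\delta$ for the output and $k(\delta)$ for its number of atoms. Like $\delta$-TOGL, this scheme has one parameter, accepts any active atom, and stops by its threshold alone. Geometrically decreasing thresholds are a known device in other greedy methods, for instance in submodular maximization \cite{BV}.

The parameter can also be chosen from the data. Put
\[
H(k)=\sum_{j=1}^k\log\frac{en}j,\qquad\pen(k)=\frac{10^6M^2}{m}H(k).
\]
Penalties of this form are standard in Gaussian model selection \cite{BM,ABDJ}.

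\medskip
\noindent\textbf{Algorithm 2 (adaptive halving).}

\emph{Step 1 (Path).} Run Algorithm 1 with $\delta_l=2^{-l}M$, $l=0,1,2,\dots$, until the residual is orthogonal to every atom.

\emph{Step 2 (Selection).} Return an estimator $\hat f_{\bf z}$ among $f^0,f^1,\dots$ that minimizes $\cE_{\bf z}(f^l)+2\pen(k_l)$.
\medskip

Stages without an active atom can be skipped, so the number of arithmetic operations is polynomial in $m$ and $n$. The run may also be cut once $2\pen(k)>M^2$, since later estimators lose to $f^0$. For $\cB>0$ define
\[
\nu=\frac{nM}{\cB\sqrt m},\qquad
\Psi(\cB)=\begin{cases}M^2n/m,&\nu\le1,\\[2pt] \cB M\sqrt{\log(e\nu)/m},&\nu>1.\end{cases}
\]

\begin{theorem}\label{main}
Let $h\in\Span\cD$ satisfy $\|h\|_1\le\cB$. With probability at least $1-t$, for all choices of active atoms and all $\delta>0$,
\begin{equation}\label{fixed}
\cE(\pi_Mf_{\bf z}^\delta)-\cE(h)+\tfrac13k(\delta)\delta^2\le6\cB\delta+V(\delta)+\cR(h,t),
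\end{equation}
and
\begin{equation}\label{adaptive}
\begin{aligned}
\cE(\pi_M\hat f_{\bf z})-\cE(h)&\le\inf_{\tau>0}\{6\cB\tau+V(\tau)\}+\cR(h,t)\\
&\le C\Psi(\cB)+\cR(h,t).
\end{aligned}
\end{equation}
Both bounds hold in expectation with $CM^2/m$ in place of $\cR(h,t)$. In particular, if $f_\rho\in\mathcal L_1^r$ with constant $\cB$, then with probability at least $1-t$,
\begin{equation}\label{class}
\cE(\pi_M\hat f_{\bf z})-\cE(f_\rho)\le C\Psi(\cB)+\cB^2n^{-2r}+\frac{CM^2}m\log\frac2t .
\end{equation}
\end{theorem}

The universal choice $\delta=\tau_*$ in \eqref{fixed} already gives the order $\cB M\sqrt{\log(en)/m}$, with no selection step. Inequalities \eqref{fixed} and \eqref{adaptive} assume nothing about $f_\rho$. Because their leading constant is one, the excess risk over $h$ tends to zero at the stated rate even if the dictionary approximates $f_\rho$ badly.

Suppose that \eqref{prior} holds for every $n$, with $\cB$ and $M$ fixed. For $r<1/2$ and $n\asymp m^{1/(4r)}$, inequality \eqref{class} gives $(\log m/m)^{1/2}$. For $r\ge1/2$ and $n\asymp m^{1/(2r+1)}$, it gives $m^{-2r/(2r+1)}$ with no logarithm. In contrast with \eqref{claim}, the confidence enters only through an additive term of order $1/m$.

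The order $\Psi$ is known to be optimal in closely related models \cite{Tsy,WPGY}. For completeness we record a version with bounded atoms and outputs.

\begin{proposition}\label{minimax}
Suppose that $n\ge2^{12}$ and $\Psi(\cB)\le\min\{2^{-12}\cB^2,M^2/\log(4n)\}$. There are a dictionary $\cD$ and a marginal $\rho_X$ such that, for every estimator $\tilde f$, some $\rho$ with this marginal, $|y|\le M$ and $\|f_\rho\|_1\le\cB$ gives $\|\tilde f-f_\rho\|_\rho^2\ge2^{-17}\Psi(\cB)$ with probability at least $1/2$.
\end{proposition}

\section{Proofs}

For the upper bounds, fix $h\in\Span\cD$ and write
\[
B=\|h\|_1,\qquad a(f)=\cE_{\bf z}(f)-\cE_{\bf z}(h),\qquad a_l=a(f^l).
\]
We first bound the empirical error of the algorithm and then pass from the sample to $\rho$.

\subsection{The empirical error}

Let $f$ be the empirical projection of $y$ onto a span of atoms, and suppose that $|\langle y-f,g\rangle_m|\le\delta$ for all $g\in\cD$. Expanding $\|(y-f)+(f-h)\|_m^2$ and using $\langle y-f,f\rangle_m=0$ gives
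\begin{equation}\label{cert}
a(f)+\|f-h\|_m^2=2\langle y-f,h\rangle_m\le2B\delta .
\end{equation}
This applies to $f^l$ with $\delta=\delta_l$, also for $l=0$.

\begin{lemma}\label{empirical}
For $0\le\tau\le\delta_L$,
\[
a_L+\tfrac12\|f^L-h\|_m^2+\tfrac12k_L\tau^2\le B(2\delta_L+Q\tau^2).
\]
\end{lemma}

\begin{proof}
Since $\|g\|_m\le1$, selecting $g$ lowers the empirical risk by at least $\langle y-f,g\rangle_m^2$. Hence $(k_l-k_{l-1})\delta_l^2\le a_{l-1}-a_l$. Put $w_0=0$ and $w_l=\tau^2/\delta_l^2$ for $l\ge1$, so that $0=w_0\le\dots\le w_L\le1$. Summation by parts gives
\begin{align*}
a_L+k_L\tau^2&\le a_L+\sum_{l=1}^Lw_l(a_{l-1}-a_l)\\
&=(1-w_L)a_L+\sum_{l=1}^L(w_l-w_{l-1})a_{l-1}.
\end{align*}
All coefficients are nonnegative, and $a_l\le2B\delta_l$ by \eqref{cert}. So the right side is at most $2B(\delta_L+Q\tau^2)$. Average this inequality with \eqref{cert} for $f^L$.
\end{proof}

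\subsection{The sample error}

The coefficients of a projection can be huge, and the usual covering argument for truncated spans costs a factor $\log m$. We avoid it by placing a bounded rational function between the true and the empirical loss. Put
\[
p(u)=\frac u{1+u^2},\qquad q(u)=\frac{u^2}{1+u^2},\qquad F(\zeta,u)=-2\zeta p(u)+\tfrac98q(u).
\]
Symmetrization with a negative quadratic term follows Liang et al.\ \cite{LRS}, and its use with inequalities like \eqref{cert} appears in \cite{KRV}. The dimension count in the next lemma is in the spirit of the bound on zero patterns in \cite{RBG}.

\begin{lemma}\label{tensor}
Let $W\subset\mathbb R^m$ be a subspace of dimension at most $d$, where $d\ge1$. Let $|\zeta_i|\le1/4$, and let $\sigma_i$ be independent uniform signs. Then
\[
\E\sup_{u\in W}\exp\Big\{\frac1{64}\sum_{i=1}^m\Big(\sigma_iF(\zeta_i,u_i)-\frac{q(u_i)}{16}\Big)\Big\}\le2^{11d}.
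\]
\end{lemma}

\begin{proof}
Let $v_i=\frac1{64}(\sigma_iF(\zeta_i,u_i)-q(u_i)/16)$. Since $p^2+q^2=q$ and $(1/2)^2+(19/16)^2\le2$, the Cauchy--Schwarz inequality gives $v_i^2\le2^{-11}q(u_i)\le1$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
\[
e^{v_i}\le1+\frac{\sigma_iF(\zeta_i,u_i)}{64}-2^{-11}q(u_i)=\frac{(1,u_i)A_i(1,u_i)^{\top}}{1+u_i^2},
\]
where
\[
A_i=\begin{pmatrix}1&-\sigma_i\zeta_i/64\\-\sigma_i\zeta_i/64&\lambda+9\sigma_i/512\end{pmatrix},\qquad\lambda=1-2^{-11}.
\]
The $A_i$ are independent and positive definite, with mean $\operatorname{diag}(1,\lambda)$. Set $A=\bigotimes_iA_i$ and $\psi(u)=\bigotimes_i(1,u_i)^\top$. Then
\[
\prod_ie^{v_i}\le\frac{\langle\psi(u),A\psi(u)\rangle}{\langle\psi(u),\psi(u)\rangle}.
\]

The coordinates of $\psi(u)$ are the products $\prod_{i\in I}u_i$ for $I\subset\{1,\dots,m\}$. Let $\psi_j(u)$ keep those with $|I|=j$ and set the others to zero. Let $U_j=\Span\{\psi_j(u):u\in W\}$. On $W$, the map $\psi_j$ is a homogeneous polynomial of degree $j$ in at most $d$ variables, with vector coefficients. Therefore $\dim U_j\le\binom{d+j-1}j$.

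Let $\Pi$ be the orthogonal projection onto the orthogonal sum $\bigoplus_jU_j$. This space contains every $\psi(u)$ and does not depend on the signs. Since $A$ is positive definite, the quotient above is at most $\operatorname{tr}(\Pi A\Pi)$ for every $u\in W$. By independence, $\E A=\operatorname{diag}(1,\lambda)^{\otimes m}$, which acts on $U_j$ as multiplication by $\lambda^j$. Hence
\[
\E\operatorname{tr}(\Pi A\Pi)=\sum_j\lambda^j\dim U_j\le\sum_{j\ge0}\binom{d+j-1}j\lambda^j=(1-\lambda)^{-d}.\qedhere
\]
\end{proof}

\begin{lemma}\label{sample}
There is a random variable $\Xi$, depending on $h$, with $\E\Xi\le CM^2/m$ and $\mathbb P\{\Xi>\cR(h,t)\}\le t$, such that for all $0\le k\le n$ and every linear combination $f$ of $k$ atoms,
\[
\cE(\pi_Mf)-\cE(h)\le a(f)+\tfrac14\|f-h\|_m^2+\pen(k)+\Xi .
\]
\end{lemma}

\begin{proof}
\emph{Pointwise comparison.} Let $\Omega=\{(x,y):|y-h(x)|\le7M\}$ and $K=28M$. Define the following functions of $(x,y)$:
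\begin{gather*}
\zeta=\frac{y-h}K\mathbf 1_\Omega,\qquad u=\frac{f-h}K\mathbf 1_\Omega,\qquad\omega=(y-h)^2\mathbf 1_{\Omega^c},\\
\ell=(y-\pi_Mf)^2-(y-h)^2,\qquad\varphi=(y-f)^2-(y-h)^2+\tfrac14(f-h)^2 .
\end{gather*}
Note that $|\zeta|\le1/4$. Writing $F=F(\zeta,u)$ and $q=q(u)$, we claim that
\begin{equation}\label{sandwich}
\ell\le K^2\Big(F-\frac q{16}\Big)-\frac9{10}\omega,\qquad
\varphi\ge K^2\Big(F+\frac q{16}\Big)-\frac45\omega .
\end{equation}
On $\Omega$ we have both $\ell/K^2\le u^2-2\zeta u$ and $\ell/K^2\le4M^2/K^2\le1/16$. Also $\varphi/K^2=\frac54u^2-2\zeta u\ge-\frac45\zeta^2\ge-1/16$. Therefore
\[
(1+u^2)\frac\ell{K^2}\le-2\zeta u+\frac{17}{16}u^2,\qquad(1+u^2)\frac\varphi{K^2}\ge-2\zeta u+\frac{19}{16}u^2,
\]
which is \eqref{sandwich}. Off $\Omega$ we have $F=q=0$ and $\omega>49M^2$, so $\ell\le4M^2-\omega\le-\frac9{10}\omega$. Minimizing over the value of $f$ gives $\varphi\ge-\frac45\omega$. This proves the claim.

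Write $P$ and $P_m$ for integration against $\rho$ and the empirical measure. For $S\subset\cD$, let $W_S$ be spanned by $h\mathbf 1_\Omega$ and the $g\mathbf 1_\Omega$ with $g\in S$. Put
\[
\Delta_S=\sup_{u\in W_S}\Big\{P\Big(F-\frac q{16}\Big)-P_m\Big(F+\frac q{16}\Big)\Big\},\qquad\Theta=\frac45P_m\omega-\frac9{10}P\omega .
\]
By \eqref{sandwich}, every $f\in\Span S$ satisfies
\begin{equation}\label{reduce}
\cE(\pi_Mf)-\cE(h)-a(f)-\tfrac14\|f-h\|_m^2=P\ell-P_m\varphi\le K^2\Delta_S+\Theta .
\end{equation}

\emph{Symmetrization.} Let $F_i,q_i$ be the values at the $i$-th sample point, and $F_i',q_i'$ those at an independent copy. Jensen's inequality, followed by random exchanges of the two copies, gives
\[
\E e^{m\Delta_S/128}\le\E\sup_{u\in W_S}\exp\Big\{\frac1{128}\sum_i\Big(\sigma_i(F_i'-F_i)-\frac{q_i+q_i'}{16}\Big)\Big\}.
\]
Bound the supremum by the product of the suprema for the two samples, and apply the Cauchy--Schwarz inequality. Lemma \ref{tensor}, used conditionally on each sample, then yields $\E e^{m\Delta_S/128}\le2^{11(|S|+1)}$.

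\emph{Summing over subsets.} Let $\Sigma=\sum_{S\subset\cD}\exp\{m\Delta_S/128-9H(|S|)\}$. We have $\binom nk\le e^{H(k)-k}$ and $H(k)\ge k$, so
\[
\E\Sigma\le2^{11}\sum_{k\ge0}(2^{11}e^{-9})^k\le2^{12}.
\]
For every $S$ we have $m\Delta_S/128\le9H(|S|)+\log\Sigma$. Since $9\cdot128K^2\le10^6M^2$, inequality \eqref{reduce} gives the assertion with
\[
\Xi=\frac{128K^2}m\log\Sigma+\Theta .
\]

It remains to bound $\Xi$. The bound on its mean follows from $\E\log\Sigma\le12\log2$ and $\E\Theta\le0$. With $R=M+\|h\|_\infty$ we have $0\le\omega\le R^2$. The inequality $e^{v/5}\le1+\frac9{40}v$ on $[0,1]$ then gives $\E e^{m\Theta/(4R^2)}\le1$. By Markov's inequality, each of the bounds $\Sigma\le2^{13}/t$ and $\Theta\le4R^2\log(2/t)/m$ fails with probability at most $t/2$.
\end{proof}

\subsection{The upper bounds}

For every $\Lambda\ge0$ we have $e^{H(k)-k\Lambda}=(ene^{-\Lambda})^k/k!\le\exp(ene^{-\Lambda})$. Taking $\Lambda=m\tau^2/(\kappa M^2)$ gives
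\begin{equation}\label{penalty}
3\pen(k)\le\tfrac12k\tau^2+V(\tau)\qquad(\tau\ge0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{sample} and \eqref{penalty}, the left side of \eqref{general} is at most
\[
a_L+\tfrac14\|f^L-h\|_m^2+\tfrac12k_L\tau^2+V(\tau)+\Xi .
\]
Now apply Lemma \ref{empirical}. The variable $\Xi$ does not depend on the schedule, on the selected atoms or on $\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{original}]
Either stopping condition implies $|\langle y-f,g\rangle_m|\le M\delta$ for all $g$, so \eqref{cert} holds with $M\delta$ in place of $\delta$. Each selection multiplies the squared norm of the residual by at most $1-\delta^2$. As in \cite{Tem}, there are therefore at most $1+2\delta^{-2}\log(1/\delta)$ selections. Apply Lemma \ref{sample} with $H(k)\le k\log(en)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
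A halving schedule that ends at $\delta$ has $Q=\sum_l2/\delta_l\le4/\delta$. So \eqref{fixed} is the case $\tau=\delta$ of Theorem \ref{upper}.

For \eqref{adaptive}, write $\hat f_{\bf z}=f^j$ and fix any $l\ge0$, the path being constant after its last selection. Let $D=\|f^j-f^l\|_m^2$. The two estimators are projections of $y$ onto nested spaces, so $D=|a_j-a_l|$. The choice of $j$ gives two cases.

If $j\ge l$, then $a_j=a_l-D$ and $D\ge2\pen(k_j)-2\pen(k_l)$. If $j<l$, then $a_j=a_l+D$ and $D\le2\pen(k_l)-2\pen(k_j)$. In both cases
\[
a_j+\tfrac12D+\pen(k_j)\le a_l+3\pen(k_l).
\]
Moreover $\frac14\|f^j-h\|_m^2\le\frac12D+\frac12\|f^l-h\|_m^2$. Lemma \ref{sample} and \eqref{penalty} now give, for every $\tau>0$,
\[
\cE(\pi_M\hat f_{\bf z})-\cE(h)\le a_l+\tfrac12\|f^l-h\|_m^2+\tfrac12k_l\tau^2+V(\tau)+\Xi .
\]
If $\tau\le M$, choose $l$ with $\tau\le\delta_l<2\tau$. By Lemma \ref{empirical} for the first $l$ stages, the first three terms sum to at most $B(2\delta_l+4\tau^2/\delta_l)\le6B\tau$. If $\tau>M$, take $l=0$, and \eqref{cert} bounds them by $2BM\le6B\tau$. This proves the first inequality in \eqref{adaptive}.

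For the second, let $\tau\to0$ if $\nu\le1$. Otherwise take $\tau=M\sqrt{\kappa\log(e\nu)/m}$, for which $V(\tau)=\kappa\cB M/(e\sqrt m)$. All these inequalities hold for every sample with $\Xi$ in place of $\cR(h,t)$, which also gives the bounds in expectation.

Finally, \eqref{class} is trivial if $\cB n^{-r}\ge2M$. Otherwise the function $h$ in \eqref{prior} has $\|h\|_\infty\le3M$ and $\cE(h)-\cE(f_\rho)\le\cB^2n^{-2r}$, and \eqref{adaptive} applies.
\end{proof}

\subsection{The lower bounds}

\begin{proof}[Proof of Theorem \ref{lower}]
Implied constants in this proof depend only on $L$, and $m$ is large.

\emph{Construction.} Put $J=L+1$ and $\gamma=\gamma_L<1/2$. Choose $s=2^j$ so that $N=s^2$ lies in $(m^{1-\gamma}/4,m^{1-\gamma}]$. Define
\[
\theta_1=\frac12,\qquad\theta_{l+1}^2=\frac{\theta_l}{40Js}\quad(1\le l\le L),
\]
with all $\theta_l>0$. By induction $\theta_l^2\asymp N^{-(1-2^{1-l})}$. Hence the $\theta_l$ decrease, $\theta_l\ge1/s$ for $l\le J$, and $\theta_J^2\asymp m^{-\gamma}$.

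Let $G=\mathbb F_2^j\times\mathbb F_2^j$. Its $N$ characters take the values $\pm1$ and form an orthonormal basis for the uniform measure. In this basis, every coefficient of the classical bent function $\beta(v,w)=(-1)^{v\cdot w}$ equals $\pm1/s$.

The set $X$ consists of $J$ disjoint blocks. Block $l$ is a copy $G_l$ of $G$, each of whose points has mass $1/(2JN)$, together with a point $o_l$ of mass $1/(2J)$. At $o_l$ let $y=0$. On $G_l$ let $y=\theta_l\beta(x)+\varepsilon$, where the noise $\varepsilon$ is independent of $x$ and uniform on $\{\pm1/2\}$.

The atoms of block $l$ are the characters of $G_l$, extended by zero, and
\[
w_l^\pm=\theta_l\beta\mathbf 1_{G_l}\pm\mathbf 1_{\{o_l\}}.
\]
List the atoms block by block, with the characters first within each block. Then $n=J(N+2)$ and $f_\rho=\frac12\sum_l(w_l^++w_l^-)$, so $\|f_\rho\|_1\le J$.

\emph{A likely event.} For $x\in\bigcup_lG_l$, let $m_x$ be the number of samples at $x$ and let $\xi(x)$ be their average noise. With probability $1-o(1)$, all of the following hold.
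\begin{enumerate}
\item[(a)] $m/(4JN)\le m_x\le m/(JN)$ for every such $x$.
\item[(b)] $|\xi|\le1/4$, and for $l\le L$ every coefficient of $\xi|_{G_l}$ in the character basis has modulus at most $\theta_l/(2s)$.
\item[(c)] $\sum_{x\in G_l}4m_x\xi(x)^2\ge N/2$ for every $l$.
\item[(d)] $|\langle y,g\rangle_m|\le\theta_l^2$ for every $l$ and every atom $g$ of block $l$.
\end{enumerate}
Here (a) is Chernoff's bound, since $m/N\ge m^\gamma$. Condition on inputs that satisfy (a). Each $\xi(x)$ is then a Rademacher sum with variance at most $JN/m$, and each coefficient in (b) is one with variance at most $J/m$. Since $\theta_l/s\gtrsim m^{-\gamma}$ for $l\le L$, Hoeffding's inequality and a union bound give (b). The summands in (c) are conditionally independent with mean $1$ and variance at most $2$, so Chebyshev's inequality gives (c). Finally, the unconditional mean of $\langle y,g\rangle_m$ has modulus $\theta_l^2/(2J)$ or $\theta_l/(2Js)$, hence at most $\theta_l^2/4$. As $\theta_l^2\gtrsim m^{-\gamma}$, Hoeffding's inequality gives (d). We work on this event from now on.

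\emph{Active atoms.} By (a) and (b), every iterate $f$ satisfies
\[
1\ge\|y-f\|_m^2\ge\sum_{x\in\bigcup_lG_l}\frac{m_x}m\Big(\frac14-\xi(x)^2\Big)\ge\frac3{64}>\frac1{25}.
\]
So, under either definition, an atom is active at threshold $\delta$ if its absolute correlation with the residual exceeds $\delta$, and inactive if it is at most $\delta/5$. The blocks are disjoint, so projections are computed block by block. Call a block \emph{untouched} if none of its atoms has been selected. We use two facts.
\begin{enumerate}
\item[(i)] If block $l$ is untouched and $\delta\ge5\theta_l^2$, then none of its atoms is active.
\item[(ii)] If $l\le L$, $\delta<5\theta_{l+1}^2$, and the atoms selected from block $l$ form a proper subset $S$ of its characters, then one of its characters is active.
\end{enumerate}
Fact (i) follows from (d), since $f=0$ on an untouched block. For (ii), expand $v=(\theta_l\beta+\xi-f)\mathbf 1_{G_l}=\sum_\chi c_\chi\chi$. By (b), $|c_\chi|\ge\theta_l/(2s)$ for $\chi\notin S$. Also $\langle v,\chi\rangle_m=\langle y-f,\chi\rangle_m$, which vanishes for $\chi\in S$. Let $\mu$ be the largest modulus of these correlations. By (a) and Parseval's identity,
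\[
\frac1{4J}\sum_\chi c_\chi^2\le\|v\|_m^2=\sum_{\chi\notin S}c_\chi\langle v,\chi\rangle_m\le\mu\,\frac{2s}{\theta_l}\sum_\chi c_\chi^2 .
\]
Thus $\mu\ge\theta_l/(8Js)=5\theta_{l+1}^2>\delta$, which proves (ii).

\emph{Conclusion.} Consider any iterate $f$. If block $J$ is untouched, the error on $G_J$ alone is $\theta_J^2/(2J)\gtrsim m^{-\gamma}$.

Otherwise block $J$ was first touched in some stage $l'\le L$. By (i), $\delta_{l'}<5\theta_J^2\le5\theta_{l'+1}^2$. Let $l\le l'$ be the least index with $\delta_l<5\theta_{l+1}^2$. All earlier stages had thresholds at least $5\theta_l^2$, so by (i) block $l$ was untouched when stage $l$ began. From then on, (ii) and the ordering prevent the selection of any atom listed after the characters of block $l$ until all these characters have been selected. In particular, they were all selected before block $J$ was touched.

The span of the selected atoms therefore contains every function supported on $G_l$. So on $G_l$ the iterate $f$ equals the average output $\theta_l\beta+\xi$, which truncation leaves unchanged. By (a) and (c),
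\[
\|\pi_1f-f_\rho\|_\rho^2\ge\frac1{2JN}\sum_{x\in G_l}\xi(x)^2\ge\frac N{16m}\ge\frac{m^{-\gamma}}{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{minimax}]
Put $\nu_+=\max(\nu,1)$, $\tau=M\sqrt{\log(e\nu_+)/m}$ and $k_*=\Psi(\cB)/\tau^2$. The definition of $\Psi$ and the assumptions give $2^{12}\le k_*\le n/\nu_+$ and $k_*\tau\le\cB$. Let $k=\lfloor2^{-12}k_*\rfloor$, and let $N$ be the largest power of two not exceeding $n$. Take the uniform measure on $\mathbb F_2^{\log_2N}$ and a dictionary containing its characters. Form $k$ disjoint groups of $b=\lfloor N/k\rfloor\ge2^{10}\nu_+$ characters each.

Draw $f=\frac\tau2\sum_{j=1}^k\epsilon_j\chi_j$, where the $\epsilon_j$ are uniform signs and $\chi_j$ is uniform in group $j$, all independently. Then $\|f\|_1\le\cB$. By Hoeffding's inequality, $\|f\|_\infty>M$ has probability at most $2n\exp(-2M^2/(k\tau^2))\le1/2$. Our prior is the law of $f$ conditioned on $\|f\|_\infty\le M$. Given $f$ and $x$, let $y\in\{\pm M\}$ have mean $f(x)$.

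The mutual information $I$ between $f$ and the sample is at most the average Kullback--Leibler divergence to the sample law under $f=0$. Hence $I\le m\|f\|_\rho^2/M^2=\frac k4\log(e\nu_+)$.

Two members of the prior's support that lie in one ball of squared radius $k\tau^2/16$ differ in at most $k/2$ groups. Such a ball therefore has prior mass at most
\[
2\cdot2^k(2b)^{-k/2}\le(128\nu_+)^{-k/2}=:\alpha .
\]
By Fano's inequality, $\|\tilde f-f\|_\rho^2\le k\tau^2/16$ has probability at most $(I+\log2)/\log(1/\alpha)\le1/2$. This bound on the average over the prior holds for some fixed $f$. Finally, $k\tau^2/16\ge2^{-17}\Psi(\cB)$.
\end{proof}

\section{Concluding remarks}

Accepting an arbitrary active atom costs a power of the sample size in the worst case when the number of thresholds is fixed. It costs at most a constant factor when the threshold is halved, and the final threshold can then be chosen from the data.

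\begin{remark}
Fewer stages than halving uses are enough. Take $\delta_{L-j}=2^{(3/2)^j-1}\delta$, with $L$ the least integer for which $\delta_0\ge M$. Then $Q\le\delta^{-1}\sum_{j\ge0}2^{1-(3/2)^j/2}\le C/\delta$, and Theorem \ref{upper} gives \eqref{fixed} with another absolute constant in place of $6$. For $\delta\ge M/\sqrt m$ this takes $O(\log\log m)$ thresholds, while Theorem \ref{lower} shows that no fixed number suffices.
\end{remark}

\begin{remark}
For fixed $L$, the bound \eqref{Lrate} and Theorem \ref{lower} agree in the exponent, but we have not determined the power of the logarithm. The numerical constants in $V$ and $\pen$ were chosen to keep the proofs short and are not meant as practical tuning values.
\end{remark}

\begin{thebibliography}{99}
\bibitem{ABDJ} F. Abramovich, Y. Benjamini, D. Donoho, I. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate, Ann. Statist. 34 (2006).
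\bibitem{BV} A. Badanidiyuru, J. Vondr\'ak, Fast algorithms for maximizing submodular functions, Proc. SODA, 2014.
\bibitem{BCDD} A. Barron, A. Cohen, W. Dahmen, R. DeVore, Approximation and learning by greedy algorithms, Ann. Statist. 36 (2008) 64--94.
\bibitem{BM} L. Birg\'e, P. Massart, Gaussian model selection, J. Eur. Math. Soc. 3 (2001).
\bibitem{KRV} V. Kanade, P. Rebeschini, T. Va\v skevi\v cius, Exponential tail local Rademacher complexity risk bounds without the Bernstein condition, J. Mach. Learn. Res. 25 (2024).
\bibitem{Lec} G. Lecu\'e, Empirical risk minimization is optimal for the convex aggregation problem, Bernoulli 19 (2013) 2153--2166.
\bibitem{LS} Y. Li, J. Siegel, Entropy-based convergence rates of greedy algorithms, arXiv:2304.13332.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan, Learning with square loss: localization through offset Rademacher complexity, Proc. COLT, 2015.
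\bibitem{MVZ} J. Mourtada, T. Va\v skevi\v cius, N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.
\bibitem{PRCS} V. Perchet, P. Rigollet, S. Chassang, E. Snowberg, Batched bandit problems, Ann. Statist. 44 (2016).
\bibitem{RBG} L. R\'onyai, L. Babai, M. Ganapathy, On the number of zero-patterns of a sequence of polynomials, J. Amer. Math. Soc. 14 (2001).
\bibitem{SX} J. Siegel, J. Xu, Optimal convergence rates for the orthogonal greedy algorithm, IEEE Trans. Inform. Theory 68 (2022).
\bibitem{Tem} V. Temlyakov, Relaxation in greedy approximation, Constr. Approx. 28 (2008) 1--25.
\bibitem{Tsy} A. Tsybakov, Optimal rates of aggregation, Proc. COLT, 2003, 303--313.
\bibitem{WPGY} Z. Wang, S. Paterlini, F. Gao, Y. Yang, Adaptive minimax estimation over sparse $\ell_q$-hulls, arXiv:1108.1961.
\bibitem{XLZLX} L. Xu, S. Lin, J. Zeng, X. Liu, Z. Xu, Greedy criterion in orthogonal greedy learning, arXiv:1604.05993.
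\bibitem{XLZX} L. Xu, S. Lin, J. Zeng, Z. Xu, Greedy metrics in orthogonal greedy learning, arXiv:1411.3553.
\end{thebibliography}

\end{document}
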